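\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cA}{\mathcal{A}}
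\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Approximability of Maximally Correlated\\ Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximally Correlated Principal Component Analysis (MCPCA) transforms each variable of a data set so that $q$ principal components explain as much variance as possible. For categorical data it is an eigenvector problem when $q=1$. For larger $q$ it is treated by local search, with no guarantee relative to the global optimum. We determine how close to that optimum a polynomial time algorithm can get. For variables with $k$ categories the best approximation ratio is exactly $k-1$ unless $\mathrm{P}=\mathrm{NP}$. For $q$ components it is exactly $q$ under the Exponential Time Hypothesis. Multiple correspondence analysis attains both ratios. When $q$ and $k$ are both fixed, the best ratio lies, under the same hypothesis, between $\gamma$ and $\gamma+1$, where $\gamma=q(k-1)/\EE\|\bG\|^2$ and $\bG$ is a standard Gaussian $(k-1)\times q$ matrix. We also settle additive approximation of the fraction of explained variance. For fixed $q$, any fixed accuracy is achievable in randomized polynomial time, whatever the alphabets. For general $q$, it is NP-hard to tell whether $q$ components can explain all of the variance or at most an $\eps$ fraction of it.
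\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X=(X_1,\dots,X_p)$ be a uniformly random row of an $n\times p$ data matrix, each of whose columns takes at least two and at most $k$ values. For real functions $\phi_1,\dots,\phi_p$, let $\bK_\phi$ be the covariance matrix of $(\phi_1(X_1),\dots,\phi_p(X_p))$. The MCPCA optimization of Feizi and Tse \cite{FT} is
\begin{align}\label{opt:main}
\rho_q^*=\max_{\phi_1,\dots,\phi_p}\quad&\sum_{j=1}^q\lambda_j(\bK_\phi)\\
&\EE[\phi_i(X_i)]=0,\quad \EE[\phi_i(X_i)^2]=1,\quad 1\le i\le p.\nonumber
\end{align}
Thus $\rho_q^*/p$ is the largest fraction of variance that $q$ principal components can explain after the categories are given numerical values. Feizi and Tse find a global optimizer for $q=1$. For $q\ge2$ they give a block coordinate algorithm whose guarantee concerns stationary points. This leaves open whether \eqref{opt:main} can be solved, or even approximated well, for two or more components.

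An algorithm has \emph{ratio} $\alpha$ if it always returns feasible transformations with objective value at least $\rho_q^*/\alpha$. Let $\tau(q,k)$ be the infimum of the ratios of deterministic polynomial time algorithms for fixed $q$ and $k$. We write $*$ for a parameter that is unrestricted and part of the input. Put
\begin{align}\label{eq:gamma}
r=k-1,\qquad \gamma=\gamma(q,k)=\frac{qr}{\EE\|\bG\|^2},
\end{align}
where $\bG\in\RR^{r\times q}$ has independent standard Gaussian entries and $\|\bG\|$ is its operator norm. As $q+r\to\infty$ we have $\gamma=(1+o(1))\,qr/(\sqrt q+\sqrt r)^2$; see \cite{DS}. The Exponential Time Hypothesis (ETH) asserts that 3SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ \cite{IPZ}.

Our results are the following.
\begin{itemize}
\item We determine the best approximation ratio of MCPCA (Corollaries \ref{cor:fixed} and \ref{cor:general}):
\begin{align*}
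\tau(*,k)&=k-1&&\text{if }\mathrm{P}\ne\mathrm{NP},\\
\tau(q,*)&=q&&\text{under ETH},\\
\gamma\le\tau(q,k)&\le\min\{q,\ k-1,\ \gamma+1\}&&\text{under ETH}.
\end{align*}
The transformations that are optimal for one component already have ratio $q$ for $q$ components. So, for unrestricted alphabets, no efficient method has a better constant ratio than the rank one solution of \cite{FT}.
\item We show that MCPCA is NP-hard for every fixed $q\ge2$ and $k\ge3$ (Theorem \ref{thm:exact}). The remaining cases, $q=1$ and $k=2$, are eigenvector problems.
\item For the fraction of explained variance,
\begin{itemize}
\item[-] we give, for fixed $q$ and $\eps$, a randomized polynomial time algorithm that comes within $\eps$ of the global optimum for arbitrary alphabets (Theorem \ref{thm:additive});
\item[-] we show that, when $q$ is part of the input, it is NP-hard to distinguish $\rho_q^*/p=1$ from $\rho_q^*/p\le\eps$ (Theorem \ref{thm:allornothing}).
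\end{itemize}
\end{itemize}

\subsection{Prior Work}
On categorical data, \eqref{opt:main} coincides with PCA with nominal optimal scaling, which has been computed by alternating least squares since the 1970s \cite{YTL,Gifi,ML}. That literature describes it as multiple correspondence analysis (MCA) with a rank one restriction on each variable. Lemma \ref{lem:form} is a version of this description. The upper bound on $\rho_q^*$ by MCA eigenvalues is also known \cite{Gifi,FT}, and the ratio $\min\{q,k-1\}$ is an easy consequence of it. What is new about that ratio is its optimality. We know of no earlier hardness result or approximation scheme for \eqref{opt:main}.

The closest lower bounds concern other optimizations over Euclidean space. Thresholds given by Gaussian moments are derived from smooth label cover in \cite{GRSW,BRS}. Delsol et al.\ \cite{DFKR} prove NP-hardness of approximately choosing the two most distinguishable inputs of a quantum channel. Peregudin \cite{Per} gives thresholds for common-subspace objectives built from volumes, whereas ours is built from operator norms.

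We use several earlier ideas. The ETH lower bound starts from the hardness of the best separable state problem \cite{ABDFS,HM}, which Barak et al.\ \cite{BBHKSZ} transferred to the $2\to4$ norm. Its analysis uses the classical fact that a quadratic form with small operator norm is nearly Gaussian \cite{dJ}. The lower bounds for general $q$ use Khot's smoothing of label cover \cite{Khot} and random partitions in the spirit of Feige \cite{Feige}. Theorem \ref{thm:exact} adapts a formulation of sparse PCA from \cite{ABG} and the clique reduction of \cite{MI}. Our algorithms use enumeration of a leading eigenspace, as in \cite{ABS}, and enumeration over a sample of logarithmic size, as in \cite{BH}.

\subsection{Notation}
Matrices and vectors are bold, and $[m]=\{1,\dots,m\}$. The Euclidean and operator norms are $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. A \emph{contraction} is a matrix of operator norm at most one. The Gram matrix of vectors $\ba_i$ is $\Gram(\ba_i)$. For a positive semidefinite $\bK$, the eigenvalues are $\lambda_1(\bK)\ge\lambda_2(\bK)\ge\cdots$, continued by zeros, and $\|\bK\|_{(q)}$ is the sum of the first $q$. Ky Fan's principle states that
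\begin{align}\label{eq:kyfan}
\|\bK\|_{(q)}=\max\{\Tr(\bY^T\bK\bY):\ \bY\text{ is a contraction with $q$ columns}\}.
\end{align}
In particular $\|\cdot\|_{(q)}$ is monotone and subadditive. If the dimension is at least $q$, a maximizer can be chosen with orthonormal columns.

Expectations over finite sets are uniform. We describe algorithms with exact eigendecompositions. Computing them to inverse polynomial accuracy changes the guarantees by arbitrarily small amounts and does not affect $\tau$.

\section{MCPCA: Basic Properties and Relationship with Lists of Matrices}\label{sec:basic}
\subsection{MCPCA as an Optimization over Contractions}
Identify a function of $X$ with the vector of its values on the $n$ rows, divided by $\sqrt n$. Expectations of products then become inner products in $\RR^n$. Let $\bP_i$ be the orthogonal projection onto the mean zero functions of $X_i$. Its rank is between $1$ and $r$. Define
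\begin{align}
\bR=\sum_{i=1}^p\bP_i,\qquad F(\bU)=\sum_{i=1}^p\|\bP_i\bU\|^2\quad\text{for }\bU\in\RR^{n\times q}.
\end{align}
MCA computes the leading eigenvectors of $\bR$. Repeating every row equally often does not change \eqref{opt:main}, so we may assume that $n$ exceeds the number of eigenvectors that we use.

\begin{lemma}\label{lem:form}
For matrices $\bA_1,\dots,\bA_m$ with $N$ columns,
\begin{align}\label{eq:form}
\max_{\|\bu_1\|=\dots=\|\bu_m\|=1}\big\|\Gram(\bA_i^T\bu_i)\big\|_{(q)}=\max_{\bY\in\RR^{N\times q},\ \|\bY\|\le1}\ \sum_{i=1}^m\|\bA_i\bY\|^2,
\end{align}
and the same holds with $\|\bu_i\|\le1$. In particular $\rho_q^*=\max_{\|\bU\|\le1}F(\bU)$. From any contraction $\bU$ one can compute feasible transformations with objective value at least $F(\bU)$.
\end{lemma}
\begin{proof}
The Gram matrix has the same nonzero eigenvalues as $\sum_i\bA_i^T\bu_i\bu_i^T\bA_i$. By \eqref{eq:kyfan}, its norm is $\max_\bY\sum_i\|\bY^T\bA_i^T\bu_i\|^2$. For fixed $\bY$, the best $\bu_i$ is a leading left singular vector of $\bA_i\bY$. This proves \eqref{eq:form}. For the other claims, let the rows of $\bA_i$ be an orthonormal basis of the range of $\bP_i$, and put $\phi_i=\bA_i^T\bu_i$.
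\end{proof}

\subsection{Categorical Data from a List of Matrices}
For a list $\cA=(\bA_1,\dots,\bA_m)$ of matrices with $N$ columns, define
\begin{align}
\val_q(\cA)=\max_{\bY\in\RR^{N\times q},\ \|\bY\|\le1}\ \EE_i\|\bA_i\bY\|^2 .
\end{align}
We show that every list of matrices with $r$ rows is represented by a small data matrix with $k$ categories.

We use the standard construction of bounded independence \cite{ABI}. For fixed $t$ and a prime power $w$, one can construct in polynomial time $L$ variables that are uniform on $w$ symbols and $t$-wise independent, on a uniform sample space of size at most $(Lw)^t$.

\begin{lemma}\label{lem:realize}
Fix $k\ge3$. Let $\cA$ be a list of $m$ integer $r\times N$ matrices, not all zero, with entries of modulus at most $B$, and let $0<\eps<1$. In time polynomial in $m,N,B,q,1/\eps$ one can construct a number $c>0$ and a data matrix with $k$ categories and $p\ge q$ such that
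\begin{align}
c\,\val_q(\cA)\le\rho_q^*\le(1+\eps)\,c\,\val_q(\cA).
\end{align}
\end{lemma}
\begin{proof}
Let $\bO=I-\frac2k\mathbf 1\mathbf 1^T$, with rows and columns indexed by $\{0,\dots,r\}$. This matrix is orthogonal, and its entries are nonzero multiples of $1/k$. Put $\pi(x)=\bO_{0,x}^2$ and $\psi_j(x)=\bO_{j,x}/\bO_{0,x}$. Then $\psi=(\psi_1,\dots,\psi_r)^T$ is an orthonormal basis of the mean zero functions under $\pi$, and $|\psi_j|\le k$.

Let $\eta$ be the largest power of $1/2$ that is at most $1/(k^2B)$. Put $\theta=\eta^2/N$ and $T=\lceil q/(\eps\theta)\rceil$. Let $Z$ be uniform on $\{\pm\be_1,\dots,\pm\be_N\}$. We use $p=mT$ variables $X_{i,t}$, for $i\in[m]$ and $t\in[T]$, which are pairwise independent given $Z$ and satisfy
\begin{align}
\PP(X_{i,t}=x\mid Z)=\pi(x)\big(1+\eta\,\psi(x)^T\bA_iZ\big).
\end{align}
These numbers are nonnegative, sum to one, and are multiples of $1/M$ for $M=k^2/\eta$. Hence $X_{i,t}$ can be generated from $Z$ and a uniform element of $[M]$. We take these elements pairwise independent and independent of $Z$. To do so, apply the construction above to each prime power factor of $M$ and take the product. The number of factors is bounded in terms of $k$, so the sample space has polynomial size. Its points are the rows of the data matrix.

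Each $X_{i,t}$ has law $\pi$. Thus the feasible transformations are $\phi_{i,t}=\bu_{i,t}^T\psi$ with $\|\bu_{i,t}\|=1$, and $\EE[\phi_{i,t}(X_{i,t})\mid Z]=\eta\,\bu_{i,t}^T\bA_iZ$. By the law of total covariance,
\begin{align}
\bK_\phi=\theta\,\Gram(\bA_i^T\bu_{i,t})+\mathbf{\Delta},
\end{align}
where $\mathbf{\Delta}$ is diagonal with entries in $[0,1]$. With $c=\theta Tm$, Lemma \ref{lem:form} gives $c\val_q(\cA)\le\rho_q^*\le c\val_q(\cA)+q$. Finally $\val_q(\cA)\ge1/m$, so $q\le\eps c\val_q(\cA)$.
\end{proof}

\begin{remark}\label{rem:round}
Rounding all entries of a real list to multiples of $\zeta$ changes $\sqrt{\val_q}$ by at most $\zeta\sqrt{rN}$. After rounding and rescaling, Lemma \ref{lem:realize} therefore applies to real lists with polynomially bounded entries, at the cost of an inverse polynomial additive error in $\val_q$. Matrices with fewer than $r$ rows can be padded with zeros.
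\end{remark}

\section{Approximation Algorithms for MCPCA}\label{sec:alg}
\subsection{MCPCA Computation Using the Leading MCA Eigenvectors}
Let $\bE_D\in\RR^{n\times D}$ consist of $D$ leading orthonormal eigenvectors of $\bR$, and let
\begin{align}
V_D=\max_{\bY\in\RR^{D\times q},\ \|\bY\|\le1}F(\bE_D\bY).
\end{align}
Restricting to this eigenspace loses little if $\lambda_{D+1}(\bR)$ is small. If $\lambda_{D+1}(\bR)$ is large, a random $q$-dimensional subspace of the eigenspace is already a good solution. The next theorem combines these observations.

\begin{theorem}\label{thm:spectral}
For every data matrix with at most $k$ categories and every $D\ge1$,
\begin{itemize}
\item[(i)] $\rho_q^*\le\min\{q,r\}\,F(\bE_q)$;
\item[(ii)] $\rho_q^*\le V_D+pqr/D$;
\item[(iii)] $\rho_q^*\le\big(1+\gamma+\gamma\sqrt{q(q+1)/D}\big)V_D$.
\end{itemize}
\end{theorem}
\begin{proof}
For a contraction $\bU$ we have $F(\bU)\le\Tr(\bU^T\bR\bU)\le\|\bR\|_{(q)}=\sum_i\|\bP_i\bE_q\|_F^2$. Each $\bP_i\bE_q$ has rank at most $\min\{q,r\}$. This proves (i).

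Write $\bE=\bE_D$, and let the columns of $\mathbf\Phi\in\RR^{n\times p}$ be optimal transformations. Then
\begin{align*}
\bK_\phi=\mathbf\Phi^T\bE\bE^T\mathbf\Phi+\mathbf\Phi^T(I-\bE\bE^T)\mathbf\Phi .
\end{align*}
The first term is $\Gram((\bP_i\bE)^T\phi_i)$, whose Ky Fan norm is at most $V_D$ by Lemma \ref{lem:form}. Since $\mathbf\Phi\mathbf\Phi^T\preceq\bR$, the second term has operator norm at most $\lambda_{D+1}(\bR)$. Hence
\begin{align}\label{eq:split}
\rho_q^*\le V_D+q\lambda_{D+1}(\bR).
\end{align}
As $\Tr\bR\le pr$, this proves (ii).

For (iii), let $\bH\in\RR^{D\times q}$ be standard Gaussian. Let $s_1,\dots,s_r$ be the $r$ largest squared singular values of $\bP_i\bE$, padded with zeros if needed. Then $\|\bP_i\bE\bH\|^2$ has the law of $\lambda_1(\bG^T\diag(s)\bG)$. The expectation of this quantity is a convex symmetric function of $s$, so it does not increase when every $s_j$ is replaced by their average. Therefore $\EE\|\bP_i\bE\bH\|^2\ge(q/\gamma)\|\bP_i\bE\|_F^2$. Summing over $i$,
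\begin{align*}
V_D\,\EE\|\bH\|^2\ge\EE F(\bE\bH)\ge\frac q\gamma\Tr(\bE^T\bR\bE)\ge\frac q\gamma\,D\lambda_{D+1}(\bR).
\end{align*}
Moreover
\begin{align}\label{eq:wishart}
\EE\|\bH\|^2\le D+\big(\EE\|\bH^T\bH-DI\|_F^2\big)^{1/2}=D+\sqrt{Dq(q+1)}.
\end{align}
Substituting the resulting bound on $q\lambda_{D+1}(\bR)$ into \eqref{eq:split} proves (iii).
\end{proof}

\begin{algorithm}[t]
\caption{MCPCA by Enumeration of an MCA Eigenspace}\label{alg:enum}
\begin{algorithmic}
\STATE \textbf{Input:} data matrix, $q$, $D$, $\delta$
\STATE \textbf{compute:} $\bE_D$, and a $\delta$-net $\cN$, in operator norm, of the set of $D\times q$ contractions
\STATE \textbf{select:} $\bY\in\cN$ maximizing $F(\bE_D\bY)$
\STATE \textbf{Output:} the transformations obtained from $\bU=\bE_D\bY$ by Lemma \ref{lem:form}
\end{algorithmic}
\end{algorithm}

By part (i), MCA followed by the rounding of Lemma \ref{lem:form} has ratio $\min\{q,k-1\}$. It runs in polynomial time for all $q$ and $k$.

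The map $\bY\mapsto F(\bE_D\bY)^{1/2}$ is a seminorm bounded by $\sqrt{V_D}\|\bY\|$. Hence Algorithm \ref{alg:enum} attains at least $(1-\delta)^2V_D$. The size of its net depends only on $q,D,\delta$. For fixed $q$ and $k$, part (iii) therefore gives
\begin{align}\label{eq:upper}
\tau(q,k)\le\min\{q,\ k-1,\ \gamma+1\}.
\end{align}

\subsection{An Additive Approximation Scheme for Arbitrary Alphabets}
By Theorem \ref{thm:spectral}(ii), Algorithm \ref{alg:enum} approximates $\rho_q^*/p$ to any fixed additive accuracy when $q$ and $k$ are fixed. Here we remove the restriction on $k$.

\begin{theorem}\label{thm:additive}
Fix $q$ and $\eps>0$. There is a randomized polynomial time algorithm that, on any categorical data matrix, returns with probability at least $2/3$ feasible transformations with objective value at least $\rho_q^*-\eps p$.
\end{theorem}
\begin{proof}
We use two known results.
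\begin{itemize}
\item[(a)] The average of $m$ independent symmetric $d\times d$ matrices of mean zero and norm at most one has norm greater than $t$ with probability at most $2d\,e^{-mt^2/8}$ \cite[Theorem 1.3]{Tropp}.
\item[(b)] Consider a feasible quadratic maximization with a fixed number of quadratic inequality constraints, one of them strictly convex. In time polynomial in its size and $\log(1/\zeta)$, one can find a point that violates each constraint by at most $\zeta$ and has value at least the optimum minus $\zeta$. This is \cite[Theorem 1.3]{Bie}, which builds on \cite{Bar}.
\end{itemize}

Let $\delta=\eps/5$, and let $\cN$ be a $\delta$-net of the unit sphere of $\RR^q$ made of rational unit vectors. Sample $i_1,\dots,i_m\in[p]$ independently and uniformly, with $m=\lceil8q^2\delta^{-2}\ln(6nq)\rceil$. For each $(\mathbf w_1,\dots,\mathbf w_m)\in\cN^m$, consider
\begin{align}\label{opt:sample}
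\max_{\bU^T\bU=I}\ \frac1m\sum_{j=1}^m\|\bP_{i_j}\bU\mathbf w_j\|^2 .
\end{align}
Add the redundant constraint $\|\bU\|_F^2\le q$, apply (b) with small $\zeta$, and divide the result by $1+q\zeta$. This gives a contraction whose value in \eqref{opt:sample} is at least the optimum minus $\delta$. There are $|\cN|^m=n^{O(1)}$ such candidates. We round the one with the largest $F$.

For the analysis, let $\bU^*$ have orthonormal columns and $F(\bU^*)=\rho_q^*$. For each $i$ fix $\bv_i\in\cN$ with $\|\bP_i\bU^*\bv_i\|^2\ge\|\bP_i\bU^*\|^2-2\delta$. Define
\begin{align*}
Q(\bU)=\frac1p\sum_{i=1}^p\|\bP_i\bU\bv_i\|^2,\qquad \widehat Q(\bU)=\frac1m\sum_{j=1}^m\|\bP_{i_j}\bU\bv_{i_j}\|^2 .
\end{align*}
The matrix of the quadratic form $\bU\mapsto\|\bP_i\bU\bv_i\|^2$ is the projection $\bP_i\otimes\bv_i\bv_i^T$. By (a), with probability at least $2/3$ the matrices of $Q$ and $\widehat Q$ differ by at most $\delta/q$ in norm. In that event $|Q-\widehat Q|\le\delta$ on all contractions. The candidate $\bU$ for the choice $\mathbf w_j=\bv_{i_j}$ then satisfies
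\begin{align*}
F(\bU)/p\ge Q(\bU)\ge\widehat Q(\bU)-\delta\ge\widehat Q(\bU^*)-2\delta\ge Q(\bU^*)-3\delta\ge\rho_q^*/p-5\delta.
\end{align*}
The claim follows from Lemma \ref{lem:form}.
\end{proof}

\section{Hardness of MCPCA for a Fixed Rank Constraint}\label{sec:fixed}
\subsection{Problem Formulation}
We start from the following known result. It follows from \cite[Theorem 1]{ABDFS} and \cite[Lemmas 6 and 7]{HM}; see \cite[Section 4]{HM}. The notation $\tilde O$ hides polylogarithmic factors.

\begin{proposition}[\cite{ABDFS,HM}]\label{prop:sep}
Fix $\delta>0$. To a 3SAT formula with $\nu$ clauses one can associate a Hermitian operator $0\preceq\bM\preceq I$ on $\CC^d\otimes\CC^d$, with $d=2^{\tilde O(\sqrt\nu)}$, such that
\begin{align*}
\max_{\|\ba\|=\|\bb\|=1}(\ba\otimes\bb)^*\bM(\ba\otimes\bb)
\end{align*}
equals $1$ if the formula is satisfiable and is at most $\delta$ otherwise. For any fixed $C$, the operator can be computed to accuracy $d^{-C}$ in time $2^{\tilde O(\sqrt\nu)}$.
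\end{proposition}

We need a version over the reals.

\begin{lemma}\label{lem:real}
In the setting of Proposition \ref{prop:sep}, let $D=d^2$. From $\bM$ one can compute in polynomial time a linear map $L:\RR^{D\times D}\to\RR^{D\times D}$ with $\|L(\bZ)\|_F\le\|\bZ\|_F$ such that
\begin{itemize}
\item[(i)] if the formula is satisfiable, then $L(\ba\bb^T)=\ba\bb^T$ for some unit vectors $\ba,\bb\in\RR^D$;
\item[(ii)] otherwise, $\|L(\bZ)\|^2\le\delta\|\bZ\|_F^2$ for all $\bZ$.
\end{itemize}
\end{lemma}
\begin{proof}
The Hermitian $d\times d$ matrices form a real Euclidean space of dimension $D$. Its tensor square is the space of Hermitian operators on $\CC^d\otimes\CC^d$. Identify the latter isometrically with $(\RR^{D\times D},\|\cdot\|_F)$, so that the products $\bB\otimes\bC$ of Hermitian matrices are the matrices of rank at most one. Let $L$ be the map that sends a Hermitian operator $\bZ$ to $\bM\bZ\bM$. It is self-adjoint and does not increase the Frobenius norm.

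If the formula is satisfiable, $\bM$ fixes a unit product vector $\bu\otimes\bv$. Then $L$ fixes $\bu\bu^*\otimes\bv\bv^*$, which proves (i).

Otherwise, let $\bB$ and $\bC$ be Hermitian with unit Frobenius norm. Then $\bB^2\otimes\bC^2$ is a convex combination of projections onto product vectors. Hence
\begin{align*}
\|L(\bB\otimes\bC)\|_F^2\le\|\bM(\bB\otimes\bC)\|_F^2\le\Tr\big(\bM(\bB^2\otimes\bC^2)\big)\le\delta .
\end{align*}
By self-adjointness, $\langle L(\bZ),\bB\otimes\bC\rangle\le\sqrt\delta\|\bZ\|_F$. The maximum of the left side over $\bB$ and $\bC$ is the operator norm of $L(\bZ)$ as a real $D\times D$ matrix. This proves (ii).
\end{proof}

\subsection{The Gaussian Threshold}
\begin{theorem}\label{thm:eth}
Fix $q\ge2$, $k\ge3$ and $\alpha<\gamma(q,k)$. If MCPCA with $q$ components and $k$ categories has a polynomial time algorithm of ratio $\alpha$, then 3SAT with $\nu$ clauses can be decided in time $2^{\tilde O(\sqrt\nu)}$.
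\end{theorem}

By \eqref{eq:wishart} we have $r\le\EE\|\bG\|^2\le r+\sqrt{rq(q+1)}$, so $\gamma(q,k)\to q$ as $k\to\infty$. Also $\gamma=1$ if $q=1$ or $k=2$. Together with Theorem \ref{thm:spectral}(i) and \eqref{eq:upper}, this gives the following.

\begin{corollary}\label{cor:fixed}
Under ETH, for all $q\ge1$ and $k\ge2$,
\begin{align*}
\tau(q,*)=q\qquad\text{and}\qquad\gamma\le\tau(q,k)\le\min\{q,\ k-1,\ \gamma+1\}.
\end{align*}
\end{corollary}

To prove the theorem we build a random matrix $\bA$ from the formula. In the satisfiable case there is a contraction $\bY$ for which $\bA\bY$ always has rank at most one and its entries have unit variance. In the unsatisfiable case no contraction does noticeably better than a Gaussian matrix.

\begin{proof}[Proof of Theorem \ref{thm:eth}]
Let $\delta>0$ be a small constant, take $L$ from Lemma \ref{lem:real}, and let $N=qD^2$. Regard $\by\in\RR^N$ as $q$ blocks in $\RR^{D\times D}$. Let $\bZ(\by)\in\RR^{qD\times D}$ be obtained by applying $L$ to each block and stacking the results. For $\bg=(\bg_1,\dots,\bg_q)\in\RR^{qD}$ and $\bh_1,\dots,\bh_r\in\RR^D$, define $\bA\in\RR^{r\times N}$ by
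\begin{align}\label{eq:A}
(\bA\by)_c=\bg^T\bZ(\by)\bh_c,\qquad c\in[r].
\end{align}
We begin with Gaussian $\bg$ and $\bh_c$.

\begin{lemma}\label{lem:gauss}
Suppose that the formula is unsatisfiable and that $\bg,\bh_1,\dots,\bh_r$ are independent standard Gaussian vectors. Then every contraction $\bY\in\RR^{N\times q}$ satisfies
\begin{align*}
\EE\|\bA\bY\|^2\le(1+q\sqrt{2\delta})\,\EE\|\bG\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
The squared operator norm of a stacked matrix is at most the sum of those of its blocks. So Lemma \ref{lem:real} gives $\|\bZ(\by)\|_F\le\|\by\|$ and $\|\bZ(\by)\|^2\le\delta\|\by\|^2$. Put $\bZ_t=\bZ(\bY\be_t)$. Given $\bg$, the rows of $\bA\bY$ are independent centered Gaussian vectors with covariance $\bC$, where
\begin{align*}
\bC_{t,t'}=\bg^T\bZ_t\bZ_{t'}^T\bg .
\end{align*}
Thus $\bA\bY$ has the law of $\bG\bC^{1/2}$ with $\bG$ independent of $\bC$, and $\EE\|\bA\bY\|^2\le\EE\|\bG\|^2\,\EE\|\bC\|$.

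For a unit vector $\bv$ we have $\bv^T\EE[\bC]\bv=\|\bZ(\bY\bv)\|_F^2\le1$. Each entry of $\bC$ has variance at most $2\|\bZ_t\bZ_{t'}^T\|_F^2\le2\delta$. Hence $\EE\|\bC\|\le1+\EE\|\bC-\EE\bC\|_F\le1+q\sqrt{2\delta}$.
\end{proof}

The next lemma lets us replace the Gaussian vectors by a short list.

\begin{lemma}\label{lem:moments}
There is an integer $\kappa=\kappa(q,r,\delta)\ge2$ with the following property. Let $\bB,\bB'$ be random $r\times q$ matrices. Suppose that $\EE|\bB_{c,t}|^j\le j^j$ for all $c,t$ and $j\ge1$, and that corresponding mixed moments of $\bB$ and $\bB'$ of order at most $\kappa$ differ by at most $1/\kappa$. Then $\big|\EE\|\bB\|^2-\EE\|\bB'\|^2\big|\le\delta$.
\end{lemma}
\begin{proof}
Otherwise take a counterexample $(\bB_\kappa,\bB'_\kappa)$ for every $\kappa$. By the moment bounds, a subsequence of $\bB_\kappa$ converges in law, and in all moments, to a limit that obeys the same bounds. This limit has a finite moment generating function near zero, so it is determined by its moments. Along the subsequence, each moment of $\bB'_\kappa$ has the same limit as that of $\bB_\kappa$. By the method of moments, $\bB'_\kappa$ has the same limit law. The fourth moments are bounded, so the squared norms in both sequences are uniformly integrable. Their expectations therefore have the same limit, a contradiction.
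\end{proof}

Now replace each of the $(q+r)D$ Gaussian coordinates by $S^{-1/2}$ times the sum of its own $S$ uniform signs. Take all $(q+r)DS$ signs to be $2\kappa$-wise independent. Let $\cA$ be the list of the matrices \eqref{eq:A}, one for each point of the sample space.

A mixed moment of order at most $2\kappa$ of the new coordinates is the same as for fully independent signs. It therefore differs from its Gaussian value by $O_\kappa(1/S)$. For a contraction $\bY$, each entry of $\bA\bY$ is a bilinear form in the coordinates with $N$ coefficients of modulus at most one. Hence the mixed moments of $\bA\bY$ of order at most $\kappa$ change by $O_\kappa(N^\kappa/S)$. Choose $S=O_\kappa(N^\kappa)$ so that this is at most $1/\kappa$. The length of $\cA$ and the size of its entries are then polynomial in $D$.

In the Gaussian model, each entry of $\bA\bY$ is a polynomial of degree two with second moment at most one. By hypercontractivity \cite[Theorem 5.10]{Janson}, its $L^j$ norm is at most $j-1$ for $j\ge2$. Lemmas \ref{lem:gauss} and \ref{lem:moments} thus show that, for an unsatisfiable formula,
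\begin{align}\label{eq:no}
\val_q(\cA)\le(1+q\sqrt{2\delta})\,\EE\|\bG\|^2+\delta .
\end{align}

For a satisfiable formula, take $\ba,\bb$ from Lemma \ref{lem:real}(i). Let column $t$ of $\bY$ have $\ba\bb^T$ in block $t$ and zeros elsewhere. These columns are orthonormal, and
\begin{align*}
(\bA\bY)_{c,t}=(\bh_c^T\bb)(\bg_t^T\ba).
\end{align*}
This matrix has rank at most one. By $4$-wise independence,
\begin{align}\label{eq:yes}
\val_q(\cA)\ge\EE\|\bA\bY\|_F^2=qr .
\end{align}

The ratio of the bounds \eqref{eq:yes} and \eqref{eq:no} tends to $\gamma$ as $\delta\to0$. Fix $\delta$ so that it exceeds $\alpha$. Lemma \ref{lem:realize} and Remark \ref{rem:round} produce a data matrix of size $2^{\tilde O(\sqrt\nu)}$ for which the gap still exceeds $\alpha$. (If the rounded list is zero, the formula is unsatisfiable.) The objective value reached by an algorithm of ratio $\alpha$ on this data matrix decides satisfiability.
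\end{proof}

\subsection{NP-Hardness Beyond One Component and Two Categories}
For accurate computation of the optimum, the assumption $\mathrm P\ne\mathrm{NP}$ suffices.

\begin{theorem}\label{thm:exact}
For every fixed $q\ge2$ and $k\ge3$, it is NP-hard to compute $\rho_q^*$ to inverse polynomial relative accuracy.
\end{theorem}
\begin{proof}
Let $\mathbf\Gamma$ be the adjacency matrix of a graph with $m\ge2$ vertices and clique number $\omega$. Let $\bb_1,\dots,\bb_m$ be the columns of $(\mathbf\Gamma+mI)^{1/2}$, so that $\|\bb_j\|^2=m$. Put $t=1-m^{-2}$ and
\begin{align}\label{eq:Psi}
\Psi=\max_{\|\by\|=1}\sum_{j=1}^m\max\{t,(\bb_j^T\by)^2\}=mt+m+\max_{\emptyset\ne S\subseteq[m]}\big(\lambda_1(\mathbf\Gamma_S)-t|S|\big).
\end{align}
Here $\lambda_1(\mathbf\Gamma_S)$ is the largest adjacency eigenvalue of the subgraph induced by $S$. The equality follows by choosing the set $S$ of indices at which the second term of the inner maximum is used. The empty set is worse than a singleton.

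A clique of size $s$ gives $\lambda_1(\mathbf\Gamma_S)-ts=-1+s/m^2$. For any other set of size $s$, the matrix $\mathbf\Gamma_S$ has trace zero and squared Frobenius norm at most $s(s-1)-2$. Applying Cauchy--Schwarz to its other eigenvalues gives
\begin{align*}
\lambda_1(\mathbf\Gamma_S)^2\le(1-1/s)\big(s(s-1)-2\big)\le(s-1-1/s)^2 ,
\end{align*}
so $\lambda_1(\mathbf\Gamma_S)-ts\le-1$. Hence $\Psi=mt+m-1+\omega/m^2\le2m$.

Write vectors of $\RR^{q-1}\times\RR^m$ as $(\mathbf x,\by)$. Let $\cA$ consist of the $q-1+m$ linear maps
\begin{align*}
(\mathbf x,\by)\mapsto(m^3x_i,\ 0)\quad(i\in[q-1]),\qquad(\mathbf x,\by)\mapsto(\sqrt t\,x_1,\ \bb_j^T\by)\quad(j\in[m]).
\end{align*}
Put $\Psi'=(q-1+m)\val_q(\cA)-m^6(q-1)$. Taking the columns of $\bY$ to be $(\be_i,0)$ for $i<q$, together with $(0,\by)$, shows that $\Psi'\ge\Psi$.

Conversely, let $\bY$ be an optimal contraction, $\bW=\bY\bY^T$, and $\theta=\sum_{i<q}(1-\bW_{i,i})\ge0$. The lower right $m\times m$ block $\bW'$ has trace at most $1+\theta$. Since $\bW^2\preceq\bW$, the off-diagonal part of the first row of $\bW$ has squared norm at most $\theta$. So the map indexed by $j$ contributes at most $\max\{t,\bb_j^T\bW'\bb_j\}+\sqrt{m\theta}$. By convexity, $\sum_j\max\{t,\bb_j^T\bW'\bb_j\}\le(1+\theta)\Psi$. Therefore
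\begin{align*}
\Psi'\le\Psi-(m^6-2m)\theta+m^{3/2}\sqrt\theta\le\Psi+\frac{m^3}{4(m^6-2m)}\le\Psi+\frac1{4m^2}.
\end{align*}
Thus $\val_q(\cA)$, known to inverse polynomial relative accuracy, determines $\omega$. Lemma \ref{lem:realize} and Remark \ref{rem:round} transfer this to $\rho_q^*$.
\end{proof}

\section{Hardness of MCPCA for a General Rank Constraint}\label{sec:general}
\subsection{Problem Formulation}
When $q$ may grow, choosing a subspace can simulate choosing a subset. Let $\Omega$ and $\cC$ be finite sets. For $i\in[m]$ and $c\in\cC$ let $S_{i,c}\subseteq\Omega$, with $\sum_c|S_{i,c}|=s$ for every $i$. For an integer $h\ge1$ define
\begin{align}
\sel_h=\max_{T\subseteq\Omega,\ |T|\le h}\ \EE_i\max_{c\in\cC}|T\cap S_{i,c}| .
\end{align}
Choose integers $\ell\ge2$ and $d\ge(s\ell)^2$. The \emph{slots} of $i$ are the $s\ell$ triples $(c,x,t)$ with $x\in S_{i,c}$ and $t\in[\ell]$. For a map $\sigma$ from these slots to $[d]$, let
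\begin{align}\label{eq:lift}
\bA_{i,\sigma}=\sum_{\text{slots }(c,x,t)}\be_c\,\be_{(x,\sigma(c,x,t))}^T .
\end{align}
Its rows are indexed by $\cC$ and its columns by $\Omega\times[d]$. Let $\cA$ be the list of all $\bA_{i,\sigma}$ with $\sigma$ injective. Each matrix in $\cA$ has entries in $\{0,1\}$, and its rows have disjoint supports.

\begin{lemma}\label{lem:lift}
With $q=hd$,
\begin{align*}
\sel_h\le\frac{\val_q(\cA)}{\ell}\le\sel_h+\frac{2s}{\sqrt\ell}+\frac{2s^2\ell}{\sqrt d}.
\end{align*}
In particular, for $\beta>0$ the two sides differ by at most $\beta$ for suitable $\ell$ and $d$ depending only on $s$ and $\beta$.
\end{lemma}
\begin{proof}
Given $T$, choose $\bY$ so that $\bW=\bY\bY^T$ is the coordinate projection onto $T\times[d]$. For injective $\sigma$, the matrix $\bA_{i,\sigma}\bW\bA_{i,\sigma}^T$ is diagonal with entries $\ell|T\cap S_{i,c}|$. This gives the lower bound.

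For the upper bound, let $\bY$ be any contraction with $q$ columns, and put
\begin{align*}
\bW=\bY\bY^T,\qquad w(x)=\frac1d\sum_{j=1}^d\bW_{(x,j),(x,j)},\qquad w(S)=\sum_{x\in S}w(x).
\end{align*}
Then $0\le w(x)\le1$ and $w(\Omega)\le h$. The vertices of the polytope defined by these inequalities are indicators of sets. By convexity, $\EE_i\max_cw(S_{i,c})\le\sel_h$.

Fix $i$, and first let the values of $\sigma$ be independent and uniform. Expand $\bA_{i,\sigma}\bW\bA_{i,\sigma}^T$ over ordered pairs of slots. Each row of $\bW$ has norm at most one, so a pair of distinct slots contributes an entry with second moment at most $1/d$. For each $(c,x)$ with $x\in S_{i,c}$, the pairs of equal slots contribute to position $(c,c)$ a sum of $\ell$ independent variables in $[0,1]$ with mean $w(x)$. Hence
\begin{align*}
\EE_\sigma\Big\|\bA_{i,\sigma}\bW\bA_{i,\sigma}^T-\ell\diag\big(w(S_{i,c})\big)_{c\in\cC}\Big\|\le s\sqrt\ell+\frac{(s\ell)^2}{\sqrt d}.
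\end{align*}
The map $\sigma$ is injective with probability at least $1/2$, so conditioning on injectivity at most doubles this bound. Averaging over $i$ finishes the proof.
\end{proof}

Our set systems come from \emph{label cover}. An instance consists of a simple biregular bipartite graph on $\cV\cup\cU$, label sets $\Sigma$ for $\cV$ and $\Sigma'$ for $\cU$, and a map $\pi_{vu}:\Sigma\to\Sigma'$ for each edge. Labels $a_v,b_u$ satisfy the edge $vu$ if $\pi_{vu}(a_v)=b_u$. The \emph{value} is the largest fraction of edges satisfied by one labeling.

\begin{proposition}[\cite{ALMSS,Raz,Feige,Khot}]\label{prop:lc}
For every $\beta\in(0,1)$ it is NP-hard to distinguish value $1$ from value at most $\beta^2$. This holds for instances whose degrees and label sets are bounded in terms of $\beta$ and which satisfy
\begin{align}\label{eq:smooth}
\PP_{u\sim v}\big(\pi_{vu}(a)=\pi_{vu}(a')\big)\le\beta^2/2\qquad\text{for all $v\in\cV$ and $a\ne a'$}.
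\end{align}
\end{proposition}
\begin{proof}
Without \eqref{eq:smooth}, this is the PCP theorem with parallel repetition \cite{ALMSS,Raz}, applied to the regular formulas of \cite{Feige}. We recall how \cite{Khot} obtains \eqref{eq:smooth}. Let $J=\lceil2/\beta^2\rceil$. The new left vertices are $\cV^J$, with labels $\Sigma^J$. An edge replaces one coordinate by a neighbor in $\cU$, applies the corresponding map to that coordinate of the label, and keeps the others. The new edges split into copies of the old instance, so the value is unchanged. Two distinct labels can have the same image only if they differ in the replaced coordinate alone. This has probability at most $1/J$.
\end{proof}

\subsection{Optimality of Multiple Correspondence Analysis}
\begin{theorem}\label{thm:mca}
Fix $k\ge3$ and $\alpha<k-1$. With $q$ part of the input, it is NP-hard to approximate MCPCA with $k$ categories within ratio $\alpha$.
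\end{theorem}

Together with Theorem \ref{thm:spectral}(i), this gives the following.

\begin{corollary}\label{cor:general}
If $\mathrm P\ne\mathrm{NP}$, then $\tau(*,k)=k-1$ for every $k\ge2$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:mca}]
Take an instance from Proposition \ref{prop:lc} with $1/\beta$ a large integer, and let $\Delta$ be the degree on $\cU$. Let $\Omega=\cV\times\Sigma$, $h=|\cV|$ and $\cC=[r]$. The indices $i$ are the pairs $(u,f)$ with $u\in\cU$ and $f:\Sigma'\to[r]$. Put
\begin{align}
S_{(u,f),c}=\{(v,a):\ v\sim u,\ f(\pi_{vu}(a))=c\}.
\end{align}
Here $s=\Delta|\Sigma|$ is a constant. If a labeling satisfies every edge, then $T=\{(v,a_v):v\in\cV\}$ meets $S_{(u,f),f(b_u)}$ in $\Delta$ points. So $\sel_h\ge\Delta$.

Suppose that the value is at most $\beta^2$, and let $|T|\le|\cV|$. Define
\begin{align*}
\mu_u(b)=\frac1\Delta\big|\{(v,a)\in T:\ v\sim u,\ \pi_{vu}(a)=b\}\big| .
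\end{align*}
By biregularity, $\EE_u\|\mu_u\|_1\le1$. For random $f$, each of the $r$ sums $\sum_{b:f(b)=c}\mu_u(b)$ has mean $\|\mu_u\|_1/r$, and their variances add up to at most $\|\mu_u\|_2^2$. Using $\|\mu_u\|_2^2\le\|\mu_u\|_1\|\mu_u\|_\infty$ and Cauchy--Schwarz, we obtain
\begin{align}\label{eq:hash}
\frac1\Delta\,\EE_{u,f}\max_c|T\cap S_{(u,f),c}|\le\frac1r+\EE_u\|\mu_u\|_2\le\frac1r+\big(\EE_u\|\mu_u\|_\infty\big)^{1/2}.
\end{align}
Let $b_u$ maximize $\mu_u$, and put $\agr(v,a)=\PP_{u\sim v}(\pi_{vu}(a)=b_u)$. Then
\begin{align}\label{eq:agr}
\EE_u\|\mu_u\|_\infty=\frac1{|\cV|}\sum_{(v,a)\in T}\agr(v,a),\qquad\EE_v\max_a\agr(v,a)\le\beta^2 .
\end{align}
Each $v$ has fewer than $j=2/\beta$ labels with $\agr(v,a)\ge\beta$. Otherwise, by \eqref{eq:smooth}, the union of $j$ of the corresponding events would have probability at least $j\beta-\binom j2\beta^2/2>1$. These labels therefore contribute at most $(2/\beta)\beta^2$ to the first expression in \eqref{eq:agr}. The other labels contribute at most $\beta$, since $|T|\le|\cV|$. By \eqref{eq:hash},
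\begin{align*}
\sel_h\le\Delta\big(1/r+\sqrt{3\beta}\big).
\end{align*}

Apply Lemma \ref{lem:lift} with error $\beta$. Since $s,\ell,d$ are constants, the list $\cA$ has polynomial size. It is thus NP-hard to distinguish
\begin{align*}
\val_q(\cA)\ge\ell\Delta\qquad\text{from}\qquad\val_q(\cA)\le\ell\Delta\big(1/r+\sqrt{3\beta}+\beta\big).
\end{align*}
For small $\beta$ the gap exceeds $\alpha$, and Lemma \ref{lem:realize} transfers it to $\rho_q^*$.
\end{proof}

\subsection{The Fraction of Explained Variance}
The variables of Lemma \ref{lem:realize} are weakly correlated, so that lemma cannot give a large gap in $\rho_q^*/p$. A different use of the matrices \eqref{eq:lift} gives the largest possible gap.

\begin{theorem}\label{thm:allornothing}
For every $\eps\in(0,1)$ there is a $k$ such that, given $q\le p$ and a data matrix with at most $k$ categories, it is NP-hard to distinguish the following cases:
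\begin{itemize}
\item[(i)] some feasible transformations have a covariance matrix of rank at most $q$, so that $\rho_q^*=p$;
\item[(ii)] $\rho_q^*\le\eps p$.
\end{itemize}
\end{theorem}
\begin{proof}
Take an instance from Proposition \ref{prop:lc} with $\beta=\eps/4$. Now let $\Delta$ be the degree on $\cV$. Let $\Omega=\cU\times\Sigma'$, $h=|\cU|$ and $\cC=\Sigma$. The indices are the vertices $v\in\cV$, and
\begin{align}
S_{v,a}=\{(u,\pi_{vu}(a)):\ u\sim v\}.
\end{align}
Again $s=\Delta|\Sigma|$. Choose constants $\ell$ and $d$ so that the error in Lemma \ref{lem:lift} is at most $\beta$ and $\Delta(s\ell)^2/d\le\beta$. Put $q=|\cU|d$.

Let $\xi$ be a vector of $2s\ell$-wise independent uniform signs, indexed by $\Omega\times[d]$, on a sample space of polynomial size. The data matrix has one row for each sample point. For each matrix of $\cA$ it has the categorical variable
\begin{align}
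X_{v,\sigma}=\bA_{v,\sigma}\,\xi\in\mathbb Z^{\Sigma}.
\end{align}
The coordinates of this vector are sums over disjoint groups of $\ell\Delta$ signs. So it takes $k=(\ell\Delta+1)^{|\Sigma|}$ values. We have $p\ge|\cV|d(d-1)\ge q$. Any two variables involve at most $2s\ell$ signs, and \eqref{opt:main} depends only on pairwise laws. We may therefore treat all signs as independent in the analysis.

Suppose that a labeling satisfies every edge. Let $\phi_{v,\sigma}$ be coordinate $a_v$ of $X_{v,\sigma}$, divided by $\sqrt{\ell\Delta}$. These transformations are feasible. They all lie in the span of the $q$ signs with indices $((u,b_u),j)$, for $u\in\cU$ and $j\in[d]$. This is case (i).

Suppose instead that the value is at most $\beta^2$. Let $T$ attain $\sel_h$, let $a_v$ maximize $|T\cap S_{v,a}|$, and let $T_u=\{b:(u,b)\in T\}$. The fraction of edges with $\pi_{vu}(a_v)\in T_u$ is $\sel_h/\Delta$. At most a $\beta$ fraction of the edges have $|T_u|>1/\beta$. Labeling each $u$ by a random element of $T_u$, when this set is nonempty, shows that $\beta(\sel_h/\Delta-\beta)\le\beta^2$. Hence $\sel_h\le2\beta\Delta$, and Lemma \ref{lem:lift} gives
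\begin{align}\label{eq:linear}
\val_q(\cA)\le3\beta\ell\Delta .
\end{align}

Take any feasible transformations and expand them in the orthonormal basis of monomials in $\xi$. There are no constant terms. So $\bK_\phi=\bK'+\bK''$, where $\bK'$ is the Gram matrix of the linear parts and $\bK''$ is that of the parts of degree at least two.

The function $\phi_{v,\sigma}(X_{v,\sigma})$ is invariant under permutations of the signs within each group. Its linear part therefore has the form $(\ell\Delta)^{-1/2}\bu_{v,\sigma}^T\bA_{v,\sigma}\xi$ with $\|\bu_{v,\sigma}\|\le1$. By Lemma \ref{lem:form} and \eqref{eq:linear},
\begin{align*}
\|\bK'\|_{(q)}\le\frac{p\val_q(\cA)}{\ell\Delta}\le3\beta p .
\end{align*}

Let $\mathbf\Pi_{v,\sigma}$ be the projection onto the monomials of degree at least two in the signs used by $X_{v,\sigma}$. The nonlinear part of $\phi_{v,\sigma}$ lies in its range and has norm at most one. Hence $\|\bK''\|\le\|\sum_{v,\sigma}\mathbf\Pi_{v,\sigma}\|$. This sum is diagonal in the monomial basis. Its norm is thus at most the largest number of variables that use two given distinct signs.

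Let these signs have indices $((u,b),j)$ and $((u',b'),j')$. If $X_{v,\sigma}$ uses both, then $v\sim u$, which holds for a fraction $\Delta/|\cU|$ of the vertices $v$. Moreover $j$ and $j'$ must be the images of two different slots, which holds for at most a fraction $(s\ell/d)^2$ of the injections $\sigma$. Therefore
\begin{align*}
\|\bK''\|_{(q)}\le q\|\bK''\|\le|\cU|d\cdot p\cdot\frac{\Delta}{|\cU|}\Big(\frac{s\ell}d\Big)^2\le\beta p .
\end{align*}
Adding the two bounds gives $\rho_q^*\le4\beta p=\eps p$, which is case (ii).
\end{proof}

\begin{remark}
For an integer $C\ge1$ we have $\rho_{Cq}^*\le C\rho_q^*$. Applying the theorem with $\eps/C$ shows that case (ii) can be strengthened to $\rho^*_{Cq}\le\eps p$. So even when the data can be transformed to have rank $q$ exactly, it is NP-hard to explain an $\eps$ fraction of the variance with any constant multiple of $q$ components.
\end{remark}

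\section{Discussion}
Multiple correspondence analysis is the spectral relaxation of MCPCA. Under the stated complexity assumptions, its rounding has the best possible ratio when either the number of categories or the number of components is the only fixed parameter. A monotone local search started from this solution inherits that guarantee. When $q$ is fixed, the fraction of explained variance can nevertheless be brought within any fixed $\eps$ of its global optimum. This agrees with Theorem \ref{thm:eth}, whose instances have small $\rho_q^*/p$. Our reductions are deterministic. They also exclude randomized algorithms, such as local search with polynomially many random restarts and iterations, under the randomized forms of the assumptions. They are worst case statements and do not affect the exact solution for Gaussian variables in \cite{FT}.

Two questions remain open. We have not located $\tau(q,k)$ within the interval $[\gamma,\gamma+1]$. We also do not know whether ETH can be replaced by $\mathrm P\ne\mathrm{NP}$ in Corollary \ref{cor:fixed}.

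\begin{thebibliography}{99}

\bibitem{FT} S.~Feizi and D.~Tse, ``Maximally correlated principal component analysis,'' arXiv:1702.05471, 2017.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{Journal of Computer and System Sciences}, vol.~63, 2001.

\bibitem{YTL} F.~W. Young, Y.~Takane, and J.~de~Leeuw, ``The principal components of mixed measurement level multivariate data: an alternating least squares method with optimal scaling features,'' \emph{Psychometrika}, vol.~43, 1978.

\bibitem{Gifi} A.~Gifi, \emph{Nonlinear Multivariate Analysis}. Wiley, 1990.

\bibitem{ML} G.~Michailidis and J.~de~Leeuw, ``The Gifi system of descriptive multivariate analysis,'' \emph{Statistical Science}, vol.~13, 1998.

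\bibitem{GRSW} V.~Guruswami, P.~Raghavendra, R.~Saket, and Y.~Wu, ``Bypassing UGC from some optimal geometric inapproximability results,'' \emph{ACM Transactions on Algorithms}, vol.~12, 2016.

\bibitem{BRS} J.~Bri\"et, O.~Regev, and R.~Saket, ``Tight hardness of the non-commutative Grothendieck problem,'' \emph{Theory of Computing}, vol.~13, 2017.

\bibitem{DFKR} I.~Delsol, O.~Fawzi, J.~Kochanowski, and A.~Ramachandran, ``Computational aspects of the trace norm contraction coefficient,'' arXiv:2507.16737, 2025.

\bibitem{Per} A.~Peregudin, ``Sharp approximation thresholds for power means of common-subspace volumes,'' arXiv:2610.39148, 2026.

\bibitem{ABDFS} S.~Aaronson, S.~Beigi, A.~Drucker, B.~Fefferman, and P.~Shor, ``The power of unentanglement,'' \emph{Theory of Computing}, vol.~5, 2009. Numbering as in arXiv:0804.0802.

\bibitem{HM} A.~W. Harrow and A.~Montanaro, ``Testing product states, quantum Merlin-Arthur games and tensor optimization,'' \emph{Journal of the ACM}, vol.~60, 2013. Numbering as in arXiv:1001.0017.

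\bibitem{BBHKSZ} B.~Barak, F.~G.~S.~L. Brand\~ao, A.~W. Harrow, J.~Kelner, D.~Steurer, and Y.~Zhou, ``Hypercontractivity, sum-of-squares proofs, and their applications,'' in \emph{STOC}, 2012.

\bibitem{dJ} P.~de~Jong, ``A central limit theorem for generalized quadratic forms,'' \emph{Probability Theory and Related Fields}, vol.~75, 1987.

\bibitem{Khot} S.~Khot, ``Hardness results for coloring 3-colorable 3-uniform hypergraphs,'' in \emph{FOCS}, 2002.

\bibitem{Feige} U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{Journal of the ACM}, vol.~45, 1998.

\bibitem{ABG} A.~d'Aspremont, F.~Bach, and L.~El~Ghaoui, ``Optimal solutions for sparse principal component analysis,'' \emph{Journal of Machine Learning Research}, vol.~9, 2008.

\bibitem{MI} M.~Magdon-Ismail, ``NP-hardness and inapproximability of sparse PCA,'' \emph{Information Processing Letters}, vol.~126, 2017.

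\bibitem{ABS} S.~Arora, B.~Barak, and D.~Steurer, ``Subexponential algorithms for unique games and related problems,'' \emph{Journal of the ACM}, vol.~62, 2015.

\bibitem{BH} F.~G.~S.~L. Brand\~ao and A.~W. Harrow, ``Estimating operator norms using covering nets,'' arXiv:1509.05065, 2015.

\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai, ``A fast and simple randomized parallel algorithm for the maximal independent set problem,'' \emph{Journal of Algorithms}, vol.~7, 1986.

\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Foundations of Computational Mathematics}, vol.~12, 2012.

\bibitem{Bie} D.~Bienstock, ``A note on polynomial solvability of the CDT problem,'' \emph{SIAM Journal on Optimization}, vol.~26, 2016. Numbering as in arXiv:1406.6429.

\bibitem{Bar} A.~I. Barvinok, ``Feasibility testing for systems of real quadratic equations,'' \emph{Discrete and Computational Geometry}, vol.~10, 1993.

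\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{Journal of the ACM}, vol.~45, 1998.

\bibitem{Raz} R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM Journal on Computing}, vol.~27, 1998.

\end{thebibliography}
\end{document}
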